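# Variance Estimators with Rate-Optimal Bias for Estimation and Prediction in Linear Mixed Effects Models Under MAR

Claude

*Autonomous unpublished manuscript*

**Abstract**

When outcomes are missing at random (MAR), the variance of the restricted maximum likelihood (REML) estimator in a linear mixed effects model (LMM) depends on the unknown missingness mechanism. Tang (2026) gave an asymptotically valid estimator of this variance and a small-sample correction. We show that with $n$ subjects the corrected estimator can retain a bias of order $n^{-2}$, the order it is meant to remove, and we determine how small the bias can be made. A closed-form estimator has bias $O(n^{-3})$ for the variance. A recursive estimator has bias $O(e^{-cn})$ for the mean squared error of estimated fixed effects and predicted random effects. Neither order can be improved in the worst case. The results cover analytic covariance structures and hold uniformly over MAR mechanisms that satisfy an identification condition. The mechanisms may be non-monotone and may differ between subjects, and no model is fitted for them.

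*Keywords:* Jackknife; Kenward–Roger variance estimator; Non-monotone missingness; Observed information matrix; Restricted maximum likelihood

# 1 Introduction

Longitudinal trials with incomplete follow-up are usually analyzed by fitting an LMM and assuming that the data are MAR (Rubin, 1976). This assumption removes the missingness mechanism from the likelihood, but not from the sampling distribution of the estimates (Kenward and Molenberghs, 1998). The standard small-sample corrections (Kackar and Harville, 1984; Prasad and Rao, 1990; Kenward and Roger, 1997, 2009; Das et al., 2004) treat the observed responses as normal with a fixed design. That is appropriate when the data are missing completely at random (MCAR).

Tang (2026) showed that under MAR the generalized least squares (GLS) and Kenward–Roger (KR) variance estimators can be wrong at the leading order $n^{-1}$. The main result of that paper is the asymptotic variance of the REML estimator, with a consistent estimator $\Phi_{asy}$ and a corrected version $\Phi_{ss}$. No error bound is given for the correction, and the bias of the REML variance parameters is left open outside special models.

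We solve this bias problem for general LMMs with independent subjects. Under MAR the fixed-effect estimates can have bias of order $n^{-1}$, so their variance and their mean squared error (MSE) can differ at order $n^{-2}$. Table 1 shows that the two targets admit very different accuracies.

Table 1: Worst-case order of the bias under MAR.

| Target | $\Phi_{asy}$ and $\Phi_{ss}$ | Proposed | Lower bound for any estimator |
|---|---|---|---|
| Variance | $n^{-2}$ | $n^{-3}$ | $n^{-3}$ |
| MSE | $n^{-2}$ | $e^{-cn}$ | $6^{-n}$ |

Our closed-form correction is derived by differentiating the likelihood ratio identity. This device comes from sequential analysis (Woodroofe, 1989; Coad and Woodroofe, 1998; Weng and Coad, 2021), where the sampling rule is known and the expansions are justified after averaging over a prior. We need pointwise remainders under an unknown rule. As in Severini (1999), sums of subject-level products replace the unavailable expectations.

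The first step of our recursion is essentially the jackknife of Jiang et al. (2002), and iterating a leave-one-out identity is familiar from Stein's method (Barbour, 1986). Higher-order jackknives (Schucany et al., 1971; Jiao and Han, 2020) and higher-order orthogonal moments (Bonhomme et al., 2026) rely on identically distributed observations, which we do not have. Our main technical contribution is a recursion that needs no such replication, together with a proof that it contracts for a number of steps proportional to $n$.

Section 2 presents the estimators for fixed effects. Section 3 evaluates the existing estimators in an example and gives the lower bounds. Section 4 treats prediction, and Section 5 discusses limitations. The proofs are in the supplementary material at the end.

# 2 Variance estimators for fixed effects under MAR

## 2.1 Asymptotic variance estimators

Subjects $i\in[n]=\{1,\dots,n\}$ are independent, with complete responses

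$$Y_{i,tot}=X_{i,tot}\alpha+Z_{i,tot}u_i+e_i .$$

Here $u_i\sim N(0,G(\sigma))$ and $e_i\sim N(0,R_i(\sigma))$ are independent and of bounded dimension. The parameter $\theta=(\alpha',\sigma')'$ lies in a fixed compact convex set $\Theta$ and has true value $\theta_0$.

Let $O_i$ be the set of observed visits. The MAR assumption is

$$\Pr(O_i=o\mid Y_{i,tot},u_i)=\pi_{io}(Y_{i,o})\quad\text{for every pattern }o, \tag{1}$$

where $Y_{i,o}$ is the subvector indexed by $o$. The measurable functions $\pi_{io}$ are unknown and do not involve $\theta$.

Write $Y_i,X_i,Z_i,\Sigma_i$ for the response, designs and covariance matrix restricted to $O_i$. Define

$$\ell_i(\theta)=-\tfrac12\log|\Sigma_i|-\tfrac12(Y_i-X_i\alpha)'\Sigma_i^{-1}(Y_i-X_i\alpha),\qquad s_i=\nabla\ell_i,\qquad J_i=-\nabla^2\ell_i,$$

with $\ell_i=0$ if $O_i$ is empty. For $S\subseteq[n]$, let

$$\ell_S=\sum_{i\in S}\ell_i+p_S,\qquad p_S=-\tfrac12\log\Big|\sum_{i\in S}X_i'\Sigma_i^{-1}X_i\Big|.$$

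Profiling $\alpha$ out of $\ell_S$ gives the restricted log-likelihood. The REML estimator $\hat\theta_S$ is a measurable maximizer of $\ell_S$ on $\Theta$, or a fixed point of $\Theta$ if the determinant vanishes. Put $\hat\theta=\hat\theta_{[n]}$ and $\mathrm{MSE}(\hat\theta)=\mathrm E(\hat\theta-\theta_0)(\hat\theta-\theta_0)'$. We work with the whole vector $\theta$. Results for the fixed effects are read from the $\alpha\alpha$ block.

We assume the following for some constant $C_0$.

- **(C1)** The complete design matrices have norm at most $C_0$. The matrices $G$ and $R_i$ extend holomorphically, with norm at most $C_0$, to the complex $1/C_0$-neighborhood of $\Theta$. The complete-data covariance matrices have eigenvalues at least $1/C_0$ on $\Theta$. The point $\theta_0$ is at distance at least $1/C_0$ from the boundary of $\Theta$.

- **(C2)** For every $\theta\in\Theta$,
$$\frac1n\sum_i\mathrm E\big\{\|X_i(\alpha-\alpha_0)\|^2+\|\Sigma_i(\sigma)-\Sigma_i(\sigma_0)\|^2\big\}\ge\|\theta-\theta_0\|^2/C_0 .$$

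Condition (C1) allows unstructured, random-coefficient, Toeplitz and autoregressive covariances. Condition (C2) involves the mechanism only through the pattern probabilities. It holds, for example, if it holds for the complete data and each subject completes the study with probability bounded away from zero. The functions $\pi_{io}$ may be discontinuous and may vanish.

Throughout, $C$, $c$ and the constants in $O(\cdot)$ depend only on $C_0$, $\Theta$ and the dimensions, and $n$ is sufficiently large. A subscript on a constant indicates further dependence. To ensure that expectations exist, each estimator of a bias, variance or MSE that we analyze is set to zero if it is undefined or its norm exceeds $n^2$.

Let $\mathcal I=n^{-1}\sum_i\mathrm EJ_i(\theta_0)$ and $\hat v=\{\sum_iJ_i(\hat\theta)\}^{-1}$. The $\alpha\alpha$ block of $\hat v$ is the estimator of Tang (2026),

$$\Phi_{asy}=\Phi+\sum_{j,k}f_jf_k'W_{jk}. \tag{2}$$

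Here $\Phi=(\sum_iX_i'\Sigma_i^{-1}X_i)^{-1}$ is the GLS variance, $f_j$ is the derivative of the GLS estimator in $\sigma_j$, and $W$ is the $\sigma\sigma$ block of $\hat v$. Taking $W$ from the REML information changes (2) by $O_p(n^{-2})$.

Tang (2026) assumes consistency and asymptotic normality. Both follow from our conditions.

**Lemma 1** *a) The eigenvalues of $\mathcal I$ are at least $c$, and $\Pr(\|\hat\theta-\theta_0\|>x)\le C_xe^{-c_xn}$ for every $x>0$.*

*b) $\sqrt n\,\mathcal I^{1/2}(\hat\theta-\theta_0)$ is asymptotically standard normal, and $n\hat v-\mathcal I^{-1}\to0$ in probability.*

## 2.2 Small-sample bias correction

### 2.2.1 Existing corrections

Stack the $X_i$ into $X$ and let $\Sigma=\mathrm{diag}(\Sigma_i)$. Put

$$P_j=X'\frac{\partial\Sigma^{-1}}{\partial\sigma_j}X,\qquad Q_{jk}=X'\frac{\partial\Sigma^{-1}}{\partial\sigma_j}\Sigma\frac{\partial\Sigma^{-1}}{\partial\sigma_k}X,\qquad \Lambda_\alpha=\sum_{j,k}W_{jk}\Phi(Q_{jk}-P_j\Phi P_k)\Phi .$$

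For a linear covariance structure, the KR estimator is $\Phi_{KR}=\Phi+2\Lambda_\alpha$. Tang (2026) proposes $\Phi_{ss}=\Phi_{asy}+\Lambda_\alpha$. A variant also subtracts $b_{\Phi1}=\sum_j(\partial\Phi/\partial\sigma_j)\mathrm E(\hat\sigma_j-\sigma_j)$ and a term $b_{\Phi2}$ that vanishes for linear structures.

These corrections miss an effect of the same order. Under MAR, a change in $\theta$ changes which responses are observed, and hence the expected information.

### 2.2.2 Second-order correction under MAR

This effect can be estimated by reweighting each subject with its likelihood ratio, which is free of the mechanism. Write $\partial_a=\partial/\partial\theta^a$ and define

$$L_{a\cdots b}(\theta)=\sum_ie^{\ell_i(\theta)-\ell_i(\hat\theta)}\,\partial_a\cdots\partial_b\,\ell_i(\theta). \tag{3}$$

Let $(v^{ab})$ be the inverse of $(-L_{ab})$, so that $v(\hat\theta)=\hat v$. With repeated indices summed, put

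$$p_a=-\tfrac12\operatorname{tr}(L_{\alpha\alpha}^{-1}L_{\alpha\alpha a}),\qquad g^a=v^{ab}\big(\tfrac12L_{bcd}v^{cd}-p_b\big),\qquad L^{abc}=v^{ad}v^{be}v^{cf}L_{def},$$

where the subscript $\alpha\alpha$ selects the fixed-effects block. All of these are functions of $\theta$. Define

$$\beta^a=\partial_cv^{ac}-g^a, \tag{4}$$

$$\begin{aligned}B^{ab}={}&\partial_c\partial_d(v^{ac}v^{bd})-\partial_c\big(v^{ac}g^b+v^{bc}g^a+L^{abc}\big)+g^ag^b\\&+v^{ac}v^{bd}\big(L_{cde}g^e+\tfrac12L_{cdef}v^{ef}\big)+\tfrac12v^{ac}L_{cde}L^{deb}.\end{aligned} \tag{5}$$

With $\hat\beta=\beta(\hat\theta)$, the proposed estimators of the MSE and the variance are

$$\hat M=\hat v+B(\hat\theta),\qquad \hat V=\hat M-\hat\beta\hat\beta'. \tag{6}$$

They require one REML fit and four derivatives of each $\ell_i$ at $\hat\theta$. For example, $\partial_cL_{ab}(\hat\theta)=\sum_i(\partial_a\partial_b\partial_c\ell_i+\partial_c\ell_i\,\partial_a\partial_b\ell_i)(\hat\theta)$.

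**Theorem 1** *Under (1), (C1) and (C2):*

*a) $\mathrm E\hat V=\mathrm{var}(\hat\theta)+O(n^{-3})$ and $\mathrm E\hat M=\mathrm{MSE}(\hat\theta)+O(n^{-3})$.*

*b) $\mathrm E\hat\beta=\mathrm E\hat\theta-\theta_0+O(n^{-2})$.*

*c) $\hat V-\hat v$ and $\hat M-\hat v$ are $O(n^{-2})$ in root mean square.*

Part b) supplies the bias of the REML variance parameters under MAR. By part c), the correction leaves the leading sampling variability of $\Phi_{asy}$ unchanged.

## 2.3 Corrections of higher order

Suppose that we wish to estimate $\mathrm Eh([n],\theta_0)$, where $h(S,\theta)$ is a known function of $\theta$ and of the data in $S$. Put $\theta_x=\hat\theta_S+x(\theta-\hat\theta_S)$ and

$$\bar J_S(\theta)=-\int_0^1\nabla^2\ell_S(\theta_x)\,dx,\qquad q_h(S,\theta)=-\bar J_S(\theta)^{-1}\int_0^1\nabla h(S,\theta_x)\,dx .$$

When $\nabla\ell_S(\hat\theta_S)=0$, the fundamental theorem of calculus gives

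$$h(S,\theta)-h(S,\hat\theta_S)=q_h(S,\theta)'\nabla\ell_S(\theta). \tag{7}$$

Define an operator, acting entrywise on matrices, by

$$(\mathcal Ah)(S,\theta)=h(S,\theta)-h(S,\hat\theta_S)-\sum_{i\in S}s_i(\theta)'q_h(S\setminus i,\theta). \tag{8}$$

The score $s_i(\theta_0)$ has mean zero under every MAR mechanism and is independent of the other subjects. Subject to integrability, $\mathcal Ah$ therefore has the same mean at $\theta_0$ as the error left by the plug-in estimator $h(S,\hat\theta_S)$. We estimate that mean in the same way, and repeat.

For the MSE, let $V_S=\{-\nabla^2\ell_S(\hat\theta_S)\}^{-1}$ and take

$$h(S,\theta)=(\hat\theta_S-\theta)(\hat\theta_S-\theta)'-\sum_{i\in S}V_{S\setminus i}\{s_i(\theta)s_i(\theta)'-J_i(\theta)\}V_{S\setminus i}. \tag{9}$$

The sum is centered at $\theta_0$. It makes the leading term of the estimator $\hat v$ rather than a sandwich matrix. The estimator of order $k$ is

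$$\hat M_k=\sum_{j=0}^k(\mathcal A^jh)([n],\hat\theta). \tag{10}$$

It uses the fits that omit at most $k+1$ subjects. We regard it as defined when each corresponding $-\nabla^2\ell_S$ is positive definite on the convex hull of these fits.

**Theorem 2** *Under (1), (C1) and (C2), there is $c>0$ such that the following hold for $1\le k\le cn$.*

*a) $\|\mathrm E\hat M_k-\mathrm{MSE}(\hat\theta)\|\le C_kn^{-k-1}$.*

*b) $\|\mathrm E\hat M_k-\mathrm{MSE}(\hat\theta)\|\le C2^{-k}$. In particular, the bias is exponentially small in $n$ when $k=\lfloor cn\rfloor$.*

*c) $\hat M_k-\hat v$ is $O(n^{-2})$ in root mean square, uniformly in $k$.*

# 3 Examples and lower bounds

In this section each subject has two independent responses $y_{i1},y_{i2}$, normal with mean $\alpha$ and variance $\sigma$. We take $\Theta=[-2,2]\times[\frac12,2]$. All mechanisms below satisfy (C1) and (C2) with a common $C_0$.

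## 3.1 Bias of the existing estimators

Let $y_{i1}$ always be observed, and let $y_{i2}$ be observed exactly when $y_{i1}>0$. Here $f_j=0$ and $\Lambda_\alpha=0$. The GLS and KR estimators, $\Phi_{asy}$ and $\Phi_{ss}$ therefore coincide, and they equal $\hat v^{\alpha\alpha}$ at an interior fit.

The proof of Theorem 1 shows that their bias is obtained from (4) and (5) on replacing each $L_{a\cdots b}$ by $\sum_i\mathrm E_\theta\,\partial_a\cdots\partial_b\ell_i(\theta)$. Let $\omega=1+\Pr_\theta(y_{i1}>0)$. The expected arrays with an odd number of $\alpha$ indices vanish, and

$$L_{\alpha\alpha}=-\frac{n\omega}{\sigma},\quad L_{\sigma\sigma}=-\frac{n\omega}{2\sigma^2},\quad L_{\alpha\alpha\sigma}=\frac{n\omega}{\sigma^2},\quad L_{\sigma\sigma\sigma}=-L_{\alpha\alpha\sigma\sigma}=\frac{2n\omega}{\sigma^3}.$$

Thus $g^\alpha=0$, $g^\sigma=4\sigma/(n\omega)$ and $L^{\alpha\alpha\sigma}=2\sigma^2/(n\omega)^2$. The heat equation $\partial_\sigma\omega=\frac12\partial_\alpha^2\omega$ gives

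$$B^{\alpha\alpha}=\partial_\alpha^2\frac{\sigma^2}{(n\omega)^2}-\partial_\sigma\frac{2\sigma^2}{(n\omega)^2}+\frac{4\sigma}{(n\omega)^2}=\frac{6\sigma^2(\partial_\alpha\omega)^2}{n^2\omega^4},\qquad\beta^\alpha=-\frac{\sigma\,\partial_\alpha\omega}{n\omega^2}.$$

At $\theta_0=(0,1)'$ we have $\omega=3/2$ and $\partial_\alpha\omega=(2\pi)^{-1/2}$. Hence

$$\mathrm{var}(\hat\alpha)-\mathrm E\Phi_{ss}=\frac{40}{81\pi n^2}+O(n^{-3}),\qquad \mathrm{MSE}(\hat\alpha)-\mathrm E\Phi_{ss}=\frac{48}{81\pi n^2}+O(n^{-3}). \tag{11}$$

At this point $\beta^\sigma=-2\sigma^2\partial_\sigma\omega/(n\omega^2)=0$. Equation (11) therefore persists even if the exact values of $b_{\Phi1}$ and $b_{\Phi2}$ are subtracted from $\Phi_{ss}$.

## 3.2 Lower bounds

**Theorem 3** *In the model of this section, let $\tilde V$ be any integrable statistic. With suprema taken over parameters and MAR mechanisms satisfying (C1) and (C2) for a sufficiently large fixed $C_0$:*

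*a) $\sup|\mathrm E\tilde V-\mathrm{var}(\hat\alpha)|\ge(64\pi n^3)^{-1}-Ce^{-cn}$.*

*b) $\sup|\mathrm E\tilde V-\mathrm{MSE}(\hat\alpha)|\ge\frac12\,6^{-n}$.*

The orders in Theorems 1 and 2 are thus optimal for the variance and the MSE, respectively. The obstruction in a) is that mechanisms can differ between subjects. The obstruction in b) comes from rare samples that carry no information. Neither rules out exact unbiasedness in special models, conditionally on having enough data.

# 4 Variance for prediction in LMM

Fix a set $\mathcal K$ of at most two subjects, and let $\tau$ consist of $\alpha$ and the $u_i$, $i\in\mathcal K$. Varying $\mathcal K$ covers every entry of the joint MSE matrix of all fixed and random effects.

Let $\tau^*(\theta)$ consist of $\alpha$ and the vectors $GZ_i'\Sigma_i^{-1}(Y_i-X_i\alpha)$, $i\in\mathcal K$. The empirical best linear unbiased predictor is $\hat\tau=\tau^*(\hat\theta)$. Let $\Psi_0(\theta)$ be block diagonal, with a zero block for $\alpha$ and blocks $G-GZ_i'\Sigma_i^{-1}Z_iG$.

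Second-order MSE estimators for a fixed design are given by Prasad and Rao (1990) and Das et al. (2004). The MAR formula in Lemma 5 of Tang (2026) neglects the dependence between $\hat\sigma$ and the derivatives of the predictor. Our recursion needs no such approximation.

By (1), the mechanism cancels from the conditional law of $\tau$ given the observed data. That law has mean $\tau^*(\theta_0)$ and variance $\Psi_0(\theta_0)$. Therefore $\mathrm{MSE}(\hat\tau)=\mathrm E(\hat\tau-\tau)(\hat\tau-\tau)'$ equals $\mathrm Eh([n],\theta_0)$ for

$$h(S,\theta)=\Psi_0(\theta)+\{\tau^*(\hat\theta_S)-\tau^*(\theta)\}\{\tau^*(\hat\theta_S)-\tau^*(\theta)\}'. \tag{12}$$

Define $\hat\Psi_k$ by (10) with this $h$, restricting the sum in (8) to $i\in S\setminus\mathcal K$.

**Theorem 4** *Under (1), (C1) and (C2), for $1\le k\le cn$,*

$$\|\mathrm E\hat\Psi_k-\mathrm{MSE}(\hat\tau)\|\le\min\{C_kn^{-k-1},\,C2^{-k}\}.$$

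The estimator $\hat\Psi_1$ needs only leave-one-out fits. For maximum likelihood it is, apart from the omission of $\mathcal K$ and a factor $(n-1)/n$, the jackknife of Jiang et al. (2002).

# 5 Discussion

An unknown MAR mechanism does not prevent accurate bias correction. The closed form (6) removes the entire second-order bias of the observed-information estimator and attains the best worst-case order for the variance. The MSE can be estimated far more accurately, for both estimation and prediction.

For practical use we suggest (6). The cost of (10) grows quickly with $k$, and we have not evaluated the constant $c$. The exponential bound mainly establishes what is attainable.

The results concern bias. They do not assert higher-order accuracy of $t$ tests, and the corrected matrices need not be positive definite in small samples. We have assumed normal complete data, independent subjects, bounded designs and fixed dimension. Performance at small $n$ remains to be studied by simulation.

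# References

Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probability Theory and Related Fields* 72, 289–303.

Bonhomme, S., K. Jochmans, W. K. Newey and M. Weidner (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Coad, D. S. and M. B. Woodroofe (1998). Approximate bias calculations for sequentially designed experiments. *Sequential Analysis* 17, 1–31.

Das, K., J. Jiang and J. N. K. Rao (2004). Mean squared error of empirical predictor. *Annals of Statistics* 32, 818–840.

Jiang, J., P. Lahiri and S.-M. Wan (2002). A unified jackknife theory for empirical best prediction with M-estimation. *Annals of Statistics* 30, 1782–1810.

Jiao, J. and Y. Han (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Transactions on Information Theory* 66. arXiv:1709.06183.

Kackar, R. N. and D. A. Harville (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. *JASA* 79, 853–862.

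Kenward, M. G. and G. Molenberghs (1998). Likelihood based frequentist inference when data are missing at random. *Statistical Science* 13, 236–247.

Kenward, M. G. and J. H. Roger (1997). Small sample inference for fixed effects from restricted maximum likelihood. *Biometrics* 53, 983–997.

Kenward, M. G. and J. H. Roger (2009). An improved approximation to the precision of fixed effects from restricted maximum likelihood. *Computational Statistics and Data Analysis* 53, 2583–2595.

Prasad, N. G. N. and J. N. K. Rao (1990). The estimation of the mean squared error of small-area estimators. *JASA* 85, 163–171.

Rubin, D. B. (1976). Inference and missing data. *Biometrika* 63, 581–592.

Schucany, W. R., H. L. Gray and D. B. Owen (1971). On bias reduction in estimation. *JASA* 66, 524–533.

Severini, T. A. (1999). An empirical adjustment to the likelihood ratio statistic. *Biometrika* 86, 235–247.

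Tang, Y. (2026). Variance for estimation and prediction in linear mixed effects models under MAR. arXiv:2607.24564.

Weng, R. C. and D. S. Coad (2021). Bias approximations for likelihood-based estimators. *Scandinavian Journal of Statistics* 48.

Woodroofe, M. (1989). Very weak expansions for sequentially designed experiments: linear models. *Annals of Statistics* 17, 1087–1102.

Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.

# Supplementary material

## S1 Preliminaries and proof of Lemma 1

Put $\xi_i=1+\|Y_i\|^2$ and $\mu_l=n^{-1}\sum_i\xi_i^l$. By (C1), $\ell_i$ extends holomorphically to a polydisc of fixed radius $\rho_0$ about each point of $\Theta$. On this polydisc, $\ell_i$ and each fixed derivative are bounded by $C\xi_i$.

Since $\xi_i\le1+\|Y_{i,tot}\|^2$, there is $t>0$ with $\mathrm Ee^{t\xi_i}\le2$ for all mechanisms. Each $\mu_l$ therefore has bounded moments of every order. With $\Xi=2\log2/t$, Markov's inequality and integration of the tail give

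$$\Pr(\mu_1>x)\le e^{-tnx/2}\quad(x\ge\Xi),\qquad \mathrm E\mu_1^j\le C^j\quad(1\le j\le n). \tag{S1}$$

By (1), the likelihood ratio of subject $i$ is $e^{\lambda_i}$, where $\lambda_i=\ell_i(\theta)-\ell_i(\theta_0)$. Differentiating $\mathrm Ee^{\lambda_i}=1$ gives

$$\mathrm Es_i(\theta_0)=0,\qquad \mathrm E\{s_is_i'-J_i\}(\theta_0)=0. \tag{S2}$$

**Identification.** We have

$$-\mathrm E\lambda_i=\mathrm E(e^{\lambda_i}-1-\lambda_i)\ge\tfrac13\mathrm E\min(\lambda_i^2,1).$$

Let $d_{io}^2$ be the expression in braces in (C2) for pattern $o$, so that $d_{io}\le C\|\theta-\theta_0\|$. On that pattern, $\lambda_i$ is a polynomial $\lambda_{io}$ of degree at most two in the standardized $Y_{i,o}$, which is unconditionally standard normal. Its linear and quadratic coefficients have joint norm at least $cd_{io}$.

A nonzero polynomial vanishes only on a null set, and the unit sphere of coefficients is compact. Hence for each $\zeta>0$ there is $x>0$ such that $\Pr(|\lambda_{io}|<xd_{io})\le\zeta$ for all $i,o,\theta$. It follows that

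$$\mathrm E\{1(O_i=o)\min(\lambda_i^2,1)\}\ge c_\zeta\{\Pr(O_i=o)-\zeta\}d_{io}^2 .$$

Sum over $i$ and the boundedly many patterns, use (C2), and take $\zeta$ small. For $\bar\ell=n^{-1}\sum_i\mathrm E\ell_i$, this gives

$$\bar\ell(\theta_0)-\bar\ell(\theta)\ge c\|\theta-\theta_0\|^2. \tag{S3}$$

In particular, the eigenvalues of $\mathcal I$ are bounded below.

**Regular samples.** We use constants $\rho,\eta,\varepsilon,\kappa$, chosen in this order, each sufficiently small given its predecessors. Let $\mathcal G_S$ be the event that

- $n^{-1}\sum_{i\in S}\xi_i\le\Xi$, and
- $n^{-1}\sum_{i\in S}\ell_i$ and its first two derivatives are within $\eta$ of those of $\bar\ell$, uniformly on $\Theta$.

This event depends only on the subjects in $S$. Let $\mathcal E$ be the event that, for every $D$ with $|D|\le\kappa n$, the event $\mathcal G_{[n]\setminus D}$ holds and $n^{-1}\sum_{i\in D}\xi_i\le\varepsilon$. Then

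$$\Pr(\mathcal E^c)\le Ce^{-cn}. \tag{S4}$$

Indeed, (S1) and Bernstein's inequality on a finite net give $\mathcal G_{[n]}$, with tolerance $\eta/2$, outside an exponentially small event. The bound involving $\varepsilon$ fails with probability at most $\binom n{\lfloor\kappa n\rfloor}2^{\kappa n}e^{-t\varepsilon n}$, which is exponentially small for small $\kappa$. When it holds, deleting $D$ changes the averages by at most $C\varepsilon\le\eta/2$.

On $\mathcal G_S$, condition (C2) with $\sigma=\sigma_0$ bounds the eigenvalues of $n^{-1}\sum_{i\in S}X_i'\Sigma_i^{-1}X_i$ below on $\Theta$. The derivatives of $p_S$ are therefore bounded. With (S3), for $n\ge1/\eta$ we obtain

$$\|\hat\theta_S-\theta_0\|\le C\sqrt\eta,\qquad\|n^{-1}\nabla^2\ell_S(\theta)+\mathcal I\|\le C(\|\theta-\theta_0\|+\eta), \tag{S5}$$

where $C$ does not depend on $\eta$. Thus $\hat\theta_S$ is interior and is the only critical point of $\ell_S$ within distance $\rho$ of $\theta_0$. As $\eta$ can be arbitrarily small, Lemma 1a) follows.

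On $\mathcal E$, concavity gives $\|\hat\theta-\theta_0\|\le Cn^{-1}\|\nabla\ell_{[n]}(\theta_0)\|$. By (S2) and Rosenthal's inequality, $1_{\mathcal E}(\hat\theta-\theta_0)$ is $O(n^{-1/2})$ in every moment norm. Taylor's theorem now gives

$$\hat\theta-\theta_0=(n\mathcal I)^{-1}\sum_is_i(\theta_0)+O_p(n^{-1}),\qquad n\hat v=\mathcal I^{-1}+O_p(n^{-1/2}).$$

Lyapunov's theorem and (S2) prove Lemma 1b). ∎

## S2 Proof of Theorem 1

Let $\mathrm E_\theta$ denote expectation at $\theta$ with the mechanisms held fixed. For a random function $f$, put $\langle f\rangle(\theta)=\mathrm E_\theta\{1_{\mathcal E}f(\theta)\}$, where $\mathcal E$ remains the event defined at $\theta_0$. A function is $O_*(n^{-j})$ if it and each of its derivatives at $\theta_0$ are $O(n^{-j})$. The constants may depend on the order of the derivative.

Write $\delta=\theta-\hat\theta$ and $U=\sum_is_i(\theta)$. Differentiating the likelihood ratio gives

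$$\partial_a\langle f\rangle=\langle\partial_af\rangle+\langle U_af\rangle. \tag{S6}$$

Differentiation under the expectation is valid because all functions below grow polynomially in the $\xi_i$. Iterating (S6) gives a *crude bound*: a derivative of order $r$ of $\langle f\rangle$ at $\theta_0$ is at most $C_rn^r$ times the largest root mean square of the derivatives of $1_{\mathcal E}f$ of order at most $r$ at $\theta_0$. Taylor remainders of sufficiently high degree in quantities of size $n^{-1/2}$ are therefore negligible, to any prescribed order.

An *average* is a function $\bar\phi(\theta)=n^{-1}\sum_i\phi_i(\theta)$, where $\phi_i$ is a fixed polynomial in derivatives of $\ell_i$. A *rational statistic* has the form $F=\mathsf F(\bar\phi(\hat\theta))$. Here $\mathsf F$ is a fixed rational function of finitely many averages, whose denominator is a product of powers of the determinants of $n^{-1}\sum_iJ_i$ and of its $\alpha\alpha$ block. Its population version is $F^\dagger(\theta)=\mathsf F(\mathrm E_\theta\bar\phi(\theta))$.

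In Steps 1 to 3, the symbols $v,L,p,g$ are evaluated at $\hat\theta$. Thus $nv^{ab}$, $L_{a\cdots b}/n$, $p_a$ and $ng^a$ are rational statistics.

**Step 1: polynomial approximation.** For every rational $F$ and multi-index $\nu$,

$$\langle F\delta^\nu\rangle=O_*(1),\qquad\langle\mathsf F(\bar\phi(\theta))\rangle=F^\dagger(\theta)+O_*(n^{-1}). \tag{S7}$$

To see this, note that centered averages at $\theta_0$ are $O(n^{-1/2})$ in every moment norm. On $\mathcal E$, the two determinants are bounded away from zero between the sample and population values. We may therefore replace $\mathsf F$ by a Taylor polynomial about $\mathrm E\bar\phi(\theta_0)$.

Next expand the REML equation in $y=\hat\theta-\theta_0$:

$$y=\mathcal I^{-1}\big\{n^{-1}\nabla\ell_{[n]}(\theta_0)+(n^{-1}\nabla^2\ell_{[n]}(\theta_0)+\mathcal I)y+\text{terms of degree}\ge2\big\}.$$

Each substitution of this equation into itself gains a factor $n^{-1/2}$. On $\mathcal E$, both $y$ and $F$ are thus approximated, to any power of $1/n$ in every moment norm, by polynomials with bounded coefficients in averages at $\theta_0$.

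By the crude bound and (S4), it remains to consider a product of averages without the indicator of $\mathcal E$. Expand the product over tuples of subjects. The expectation of each term has bounded derivatives, and it factors when the subjects are distinct. The other tuples form a fraction $O(1/n)$. This proves (S7).

**Step 2: a moment recursion.** On $\mathcal E$ we have $U_b(\hat\theta)=-p_b$. Expanding $U$ about $\hat\theta$ gives

$$\delta^a=v^{ab}\big(-U_b-p_b+\tfrac12L_{bcd}\delta^c\delta^d+\tfrac16L_{bcde}\delta^c\delta^d\delta^e+\cdots\big).$$

For $f=F\delta^\nu$, Equation (S6) yields

$$\begin{aligned}\langle\delta^af\rangle={}&\langle v^{ab}\partial_bf\rangle-\partial_b\langle v^{ab}f\rangle-\langle v^{ab}p_bf\rangle\\&+\tfrac12\langle v^{ab}L_{bcd}\delta^c\delta^df\rangle+\tfrac16\langle v^{ab}L_{bcde}\delta^c\delta^d\delta^ef\rangle+\cdots.\end{aligned} \tag{S8}$$

The dots stand for finitely many terms of higher degree, with rational coefficients, and a negligible remainder. We claim that

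$$\langle F\delta^\nu\rangle=O_*(n^{-j})\quad\text{whenever }|\nu|\ge2j-1. \tag{S9}$$

The case $j=0$ is (S7). For the inductive step, fix the order of differentiation. The crude bound proves the claim for all large $|\nu|$, and we descend in $|\nu|$ using (S8). The first three terms on its right side carry a factor $1/n$ and lose at most two degrees, so the case $j-1$ applies. The other terms have higher degree. This proves (S9).

Expand $\mathsf F(\bar\phi(\theta))$ about $\hat\theta$. Its Taylor coefficients are rational statistics, so (S7) and (S9) give

$$\langle F\rangle=F^\dagger+O_*(n^{-1}). \tag{S10}$$

**Step 3: the expansion.** Let $[3]$ denote the sum over the three distinct arrangements of the free indices. From (S8) and (S9) we obtain, successively,

$$\begin{aligned}
\langle F\delta^a\delta^b\rangle&=\langle Fv^{ab}\rangle+O_*(n^{-2}),\\
\langle F\delta^a\rangle&=-\partial_b\langle Fv^{ab}\rangle+\langle Fg^a\rangle+O_*(n^{-2}),\\
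\langle F\delta^a\delta^b\delta^c\delta^d\rangle&=\langle Fv^{ab}v^{cd}\rangle[3]+O_*(n^{-3}),\\
\langle F\delta^a\delta^b\delta^c\rangle&=\{-\partial_d\langle Fv^{ab}v^{cd}\rangle+\langle Fv^{ab}g^c\rangle\}[3]+\langle FL^{abc}\rangle+O_*(n^{-3}).
\end{aligned}$$

Now take $f=\delta^b$ in (S8), renaming its summation indices. The first term is $\langle v^{ab}\rangle$. Up to $O_*(n^{-3})$, the remaining terms are as follows.

- The second is $\partial_c\partial_d\langle v^{ac}v^{bd}\rangle-\partial_c\langle v^{ac}g^b\rangle$.
- The third and fourth sum to $-\partial_c\langle v^{bc}g^a+L^{abc}\rangle+\langle g^ag^b+v^{ac}v^{bd}L_{cde}g^e+\tfrac12v^{ac}L_{cde}L^{deb}\rangle$.
- The fifth is $\tfrac12\langle v^{ac}v^{bd}L_{cdef}v^{ef}\rangle$.
- The later terms are $O_*(n^{-3})$ by (S9).

Let $B_0$ and $\beta_0$ be (5) and (4) at $\theta_0$, computed from the arrays $\sum_i\mathrm E_\theta\,\partial_a\cdots\partial_b\ell_i(\theta)$. By (S10) and (S4),

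$$\mathrm{MSE}(\hat\theta)=\mathrm E\hat v+B_0+O(n^{-3}),\qquad\mathrm E\hat\theta-\theta_0=\beta_0+O(n^{-2}). \tag{S11}$$

**Step 4: estimating the correction.** We have

$$\mathrm E_\theta\phi_i(\theta)=\mathrm E\{e^{\ell_i(\theta)-\ell_i(\theta_0)}\phi_i(\theta)\}.$$

Each derivative of a population array at $\theta_0$ is therefore the expectation of a sum of polynomials in derivatives of $\ell_i$ at $\theta_0$. The same derivative of (3) at $\hat\theta$ is that sum evaluated at $\hat\theta$.

It follows that $n^2B(\hat\theta)$, $n\hat\beta$ and $n^2\hat\beta\hat\beta'$ are rational statistics. Their population versions at $\theta_0$ are $n^2B_0$, $n\beta_0$ and $n^2\beta_0\beta_0'$. Equations (S10) and (S11) give a) and b).

Rational statistics have bounded moments of every order on $\mathcal E$, which gives c). The same fact and (S4) show that the truncation at $n^2$ changes these conclusions by less than any power of $1/n$. ∎

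## S3 Proofs of Theorems 2 and 4

We prove both results together, taking $\mathcal K=\emptyset$ for Theorem 2. Put $\xi_{\mathcal K}=\sum_{i\in\mathcal K}\xi_i$. We index a subsample by its deleted set $D=[n]\setminus S$. The sets $D$ and $H$ below avoid $\mathcal K$.

**Step 1: a norm for deletion effects.** For a real function $F(D)$, put $\Delta_iF(D)=F(D\cup i)-F(D)$ and $\Delta_H=\prod_{i\in H}\Delta_i$. Given a level $N$ and weights $w_i>0$, define

$$[F]_H=\max\{|\Delta_HF(D)|:D\cap H=\emptyset,\ |D|+|H|\le N\},\qquad\|F\|_{w,N}=\sum_{|H|\le N}w^H[F]_H,$$

where $w^H=\prod_{i\in H}w_i$. For a power series $F(D,\theta)=\sum_\nu F_\nu(D)(\theta-\theta_0)^\nu$, use the same norm with $[F]_H=\sum_\nu\rho^{|\nu|}[F_\nu]_H$. For vectors and matrices, sum over the entries.

The product rule

$$\Delta_H(F_1F_2)(D)=\sum_{H_1\subseteq H}\Delta_{H_1}F_1(D)\,\Delta_{H\setminus H_1}F_2(D\cup H_1)$$

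shows that the norm is submultiplicative. The series of finite norm thus form a Banach algebra. In particular, substituting elements of norm at most $\rho$ for the coordinates of $\theta-\theta_0$ does not increase the norm.

Call $(w,N)$ *admissible* if $n^{-1}\sum_iw_i\xi_i\le\eta$ and $N\le\kappa n$. In Steps 2 to 4 we work on $\mathcal E$.

**Step 2: the fits and the quotient.** In every admissible norm,

$$\|\hat\theta_S-\theta_0\|\le\rho/2,\qquad\|nV_S\|\le C,\qquad\|nq_h\|\le C\rho^{-1}\|h\|. \tag{S12}$$

In this step $C$ does not depend on $\rho,\eta,\varepsilon,\kappa$. Let $\phi_i$ be a fixed derivative of $\ell_i$. By Cauchy's inequalities, its Taylor coefficients at $\theta_0$ are at most $C\xi_i\rho_0^{-|\nu|}$. The function $n^{-1}\sum_{i\in D}\phi_i$ has no nonzero differences of order two or more, so its norm is at most $C(\varepsilon+\eta)$. The full-sample average differs from its value at $\theta_0$ by at most $C\rho$ in norm.

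Consequently $n^{-1}\sum_{i\in S}J_i$ is within $C(\rho+\eta)$ of $\mathcal I$. A Neumann series bounds the inverse of its $\alpha\alpha$ block. Both $\nabla p_S$ and $\nabla^2p_S$ are polynomials in this inverse and in averages of derivatives of $\ell_i$, so their norms are bounded. Hence

$$\|n^{-1}\nabla^2\ell_S+\mathcal I\|\le C(\rho+\eta),\qquad\|n^{-1}\nabla\ell_S(\theta_0)\|\le C\eta. \tag{S13}$$

Consider the map $y\mapsto y+(n\mathcal I)^{-1}\nabla\ell_S(\theta_0+y)$ on vector functions $y(D)$ with $\|y\|\le\rho/2$. By (S13), it has Lipschitz constant at most $1/2$ and sends $0$ to an element of norm at most $\rho/4$. It therefore has a fixed point. By the uniqueness noted after (S5), this fixed point is $\hat\theta_S-\theta_0$ for each $D$.

It follows that each coordinate of $\theta_x-\theta_0$ has norm at most $\rho(1+x)/2$. Substitution in (S13) and a Neumann series bound $nV_S$ and $n\bar J_S^{-1}$. Finally, the integrated gradient of a nonconstant monomial $(\theta-\theta_0)^\nu$ has norm at most

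$$|\nu|\int_0^1\{\rho(1+x)/2\}^{|\nu|-1}dx\le2\rho^{|\nu|-1}.$$

Summing over $\nu$ proves (S12).

**Step 3: one application of $\mathcal A$.** By (7) and (8),

$$\mathcal Ah=q_h'\Big(\nabla p_S+\sum_{i\in\mathcal K}s_i\Big)-\sum_{i\notin D\cup\mathcal K}s_i'\Delta_iq_h .$$

Applying $\Delta_H$ to the last sum gives exactly

$$\sum_{i\notin D\cup H\cup\mathcal K}s_i'\Delta_{H\cup i}\,q_h-\sum_{i\in H}s_i'\Delta_Hq_h .$$

The norm of $s_i$ is at most $C\xi_i$. Multiply by $w^H$, sum over $H$, and reindex the first part by $H\cup i$. With the brackets taken at level $N$, we obtain

$$\|\mathcal Ah\|_{w,N-1}\le\frac Cn\sum_{|H|\le N}w^H[nq_h]_H\Big\{1+\xi_{\mathcal K}+\sum_{i\in H}\xi_i(1+w_i^{-1})\Big\}. \tag{S14}$$

Suppose that all $w_i\ge\eta/(2\Xi)$. On $\mathcal E$, the expression in braces is at most $1+n\varepsilon(2+2\Xi/\eta)$. Since $\varepsilon$ is chosen after $\rho$ and $\eta$, Equations (S12) and (S14) give

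$$\|\mathcal Ah\|_{w,N-1}\le\tfrac12\|h\|_{w,N}. \tag{S15}$$

The constants $\rho,\eta,\varepsilon,\kappa$ are fixed from now on.

**Step 4: iteration.** Fix an integer $l\ge0$. For $0\le r\le l$, put

$$w_i^{(r)}=\frac\eta{2\Xi}+\frac{\eta\,\xi_i^r}{2\mu_{l+1}}.$$

These weights are admissible and nondecreasing in $r$. For $r<l$ they satisfy $\xi_i(1+w_i^{(r)})\le C\mu_{l+1}w_i^{(r+1)}$. Hence (S14) and (S12) give

$$\|\mathcal Ah\|_{w^{(r)},r}\le C_l\,\frac{\mu_{l+1}+\xi_{\mathcal K}}n\,\|h\|_{w^{(r+1)},r+1}.$$

Use this inequality for the last $l$ applications of $\mathcal A$, and (S15) for the others. For $l\le j\le\kappa n-1$ and $\theta\in\{\theta_0,\hat\theta\}$,

$$|(\mathcal A^jh)([n],\theta)|\le C_l\Big(\frac{\mu_{l+1}+\xi_{\mathcal K}}n\Big)^l2^{-j}\,\|h\|_{w^{(l)},j}. \tag{S16}$$

It remains to bound the starting functions. By (S12), the function (12) has norm at most $C(1+\xi_{\mathcal K})$.

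Write (9) as $h^{(1)}-h^{(2)}$. The norm of $h^{(1)}$ is at most $C$. Splitting according to whether $i\in H$ shows that the map $F\mapsto1(i\notin D)F(D\cup i)$ has norm at most $1+w_i$ from level $N+1$ to level $N$. Therefore

$$\|h^{(2)}\|_{w,N}\le Cn^{-2}\sum_i\xi_i^2(1+w_i)\le C, \tag{S17}$$

where the last inequality uses $\xi_i\le\varepsilon n$.

In both problems, then, $\|h\|_{w^{(l)},j}\le C(1+\xi_{\mathcal K})$. By (S16) with $l=0$, the truncation at $n^2$ is inactive on $\mathcal E$.

**Step 5: expectations.** Conditioning on $\mathcal E$ would destroy independence, so we modify each subsample separately. Whenever $\mathcal G_S$ fails, replace $\hat\theta_S$ by $\theta_0$, and replace $V_S$ and every $q(S,\cdot)$ by zero. Denote the modified iterates by $h_j^\circ$ and the modified full-sample fit by $\hat\theta^\circ$.

Each $h_j^\circ(S,\cdot)$ depends only on the subjects in $S$. If $k+2\le\kappa n$, then on $\mathcal E$ we have $h_j^\circ([n],\cdot)=(\mathcal A^jh)([n],\cdot)$ for all $j\le k+1$.

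Step 2 at level zero, with $S$ in place of the full sample, uses only $\mathcal G_S$. Induction in (8) therefore bounds the power series norm of $h_j^\circ(S,\cdot)$, on every sample, by

$$Cn\mu_1^2(C\mu_1)^j. \tag{S18}$$

All terms are thus integrable. Independence and (S2) give the exact identity

$$\mathrm Eh^\circ_{j+1}([n],\theta_0)=\mathrm Eh_j^\circ([n],\theta_0)-\mathrm Eh_j^\circ([n],\hat\theta^\circ).$$

Summing over $j$ gives

$$\mathrm E\sum_{j=0}^kh_j^\circ([n],\hat\theta^\circ)=\mathrm Eh_0^\circ([n],\theta_0)-\mathrm Eh_{k+1}^\circ([n],\theta_0).$$

The modified $h^{(2)}$ has mean exactly zero by (S2). Hence $\mathrm Eh_0^\circ([n],\theta_0)$ differs from the target MSE only through $\mathcal E^c$.

By (S1), (S4), (S18) and the Cauchy–Schwarz inequality, all contributions from $\mathcal E^c$ total at most $n^3C^ke^{-c_1n}$, for a fixed $c_1>0$. This includes the contribution of the actual, truncated estimator. On $\mathcal E$ we apply (S16). For every $l\le k+1$, the norm of the bias is therefore at most

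$$C_ln^{-l}2^{-k}+n^3C^ke^{-c_1n}.$$

Choose $c$ so small that, for $k\le cn$, we have $k+2\le\kappa n$ and $2k+6\le n$, and the second term is at most $C2^{-k}e^{-c_1n/2}$. Taking $l=k+1$ and $l=0$ proves Theorem 2a), Theorem 2b) and Theorem 4.

**Step 6: proof of Theorem 2c).** It suffices to work on $\mathcal E$. By (S16) with $l=2$, the terms with $j\ge2$ in (10) total $O(\mu_3^2/n^2)$. By (S16) with $l=1$ and the first bound in (S17), the same is true of $\mathcal Ah^{(2)}$.

For the remaining terms, evaluate all functions at $\hat\theta$. Write $V=V_{[n]}$, use the subscript $-i$ for $[n]\setminus i$, and put $\delta_i=\hat\theta-\hat\theta_{-i}$. Since $\nabla\ell_{-i}=-s_i+O(1/n)$,

$$\delta_i=\bar J_{-i}^{-1}\{s_i+O(1/n)\}=O(\xi_i/n).$$

It follows that both $\bar J_{-i}^{-1}$ and $V_{-i}$ equal $V+O(\xi_i/n^2)$. We also have $h^{(1)}=0$. Hence

$$\mathcal Ah^{(1)}=\tfrac12\sum_i\big(\bar J_{-i}^{-1}s_i\delta_i'+\delta_is_i'\bar J_{-i}^{-1}\big)=V\Big(\sum_is_is_i'\Big)V+O(\mu_3/n^2),$$

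$$h^{(2)}=V\Big(\sum_is_is_i'\Big)V-V\Big(\sum_iJ_i\Big)V+O(\mu_3/n^2).$$

As $\nabla^2p_{[n]}$ is bounded, $V(\sum_iJ_i)V=\hat v+O(n^{-2})$. Thus $\hat M_k=\hat v+O(\mu_3^2/n^2)$ on $\mathcal E$, which proves c). ∎

## S4 Proof of Theorem 3

**a)** We use the familiar confounding of variance with heterogeneous means; see Yap (2026) for a recent treatment. Take $\theta_0=(0,1)'$ and always observe $y_{i1}$. For $\varsigma\in\{-1,1\}^n$, let mechanism $\varsigma$ reveal $y_{i2}$ exactly when $\varsigma_iy_{i1}>0$. The average of the $2^n$ resulting laws is the law under the MCAR mechanism that reveals $y_{i2}$ with probability $1/2$. Denote this mechanism by $*$.

By (S4), $\hat\alpha$ equals the mean $\bar y$ of the observed responses outside an exponentially small event. Both have bounded fourth moments, so their variances differ by $O(e^{-cn})$.

The second responses contribute zero to $\mathrm E_\varsigma\bar y$. With $N\sim\mathrm{Bin}(n-1,\frac12)$, conditioning on the other subjects gives

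$$\mathrm E_\varsigma\bar y=\frac1{\sqrt{2\pi}}\,\mathrm E\Big\{\frac1{n+N+1}-\frac1{n+N}\Big\}\sum_i\varsigma_i .$$

The expectation on the right has absolute value at least $1/(4n^2)$. The law of total variance now gives

$$\mathrm{var}_*(\bar y)-2^{-n}\sum_\varsigma\mathrm{var}_\varsigma(\bar y)=2^{-n}\sum_\varsigma(\mathrm E_\varsigma\bar y)^2\ge\frac1{32\pi n^3}.$$

Every integrable statistic satisfies $\mathrm E_*\tilde V=2^{-n}\sum_\varsigma\mathrm E_\varsigma\tilde V$. Its absolute bias is therefore at least half of this gap under $*$ or under some $\varsigma$.

**b)** Take $\sigma=1$ and $\alpha\in\{-1,0,1\}$. Let each subject be fully observed with probability $x\in[\frac12,1]$ and otherwise unobserved. For each $\alpha$, the bias $\mathrm E\tilde V-\mathrm{MSE}(\hat\alpha)$ is a polynomial in $x$ of degree at most $n$.

Its value at $x=0$ is $V_\emptyset-(\alpha_\emptyset-\alpha)^2$, where $V_\emptyset$ and $\alpha_\emptyset$ are the values of $\tilde V$ and $\hat\alpha$ on the empty sample. The second difference of this expression over the three values of $\alpha$ is $-2$. Its absolute value is thus at least $1/2$ for one of them.

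By the extremal property of Chebyshev polynomials, a polynomial of degree at most $n$ that is bounded by $1$ on $[\frac12,1]$ is bounded by $(3+2\sqrt2)^n<6^n$ at $0$. The absolute bias is therefore at least $\frac12\,6^{-n}$ for some $x\in[\frac12,1]$. ∎
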